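# Controlling Linear Time-Periodic Systems Without Knowing the Phase: A Square-Root Law for the Controller Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear output feedback for a stabilizable and detectable discrete-time linear time-periodic plant with $n$ states, period $T$, and unknown phase. We ask how short the period of the controller can be if it must stabilize the plant at every relative phase. For $2\le n\le T$, the worst-case answer lies between $\sqrt{(n-1)T}$ and $O(\sqrt{nT\log\log T})$. For prime $T$, with $n\to\infty$ and $n=o(T)$, it is asymptotic to $\pi\sqrt{nT/3}$. The lower bound holds even when the phase is known. If all unreachable and unobservable multipliers are zero and $n=o(T/\log T)$, a controller of period at most $(1+o(1))T$ is deadbeat at every phase. The results concern noise-free plants and do not bound the memory or the gains of the controller.

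## I. Introduction

Controllers for linear time-periodic (LTP) systems are usually *synchronized* with the plant. They have the same period $T$, and each of their $T$ gains is intended for one phase of the plant. Stabilization and pole placement are well understood in this setting [2]–[4].

Synchronization requires information that may be missing. Li, Simpson-Porco and Smith [1] met this difficulty when they extended data-driven predictive control to LTP systems. Their offline data describe all $T$ phases, but do not say which phase is current when control starts. They therefore run an *index test* before closing the loop.

Such a test can be avoided. Khargonekar, Poolla and Tannenbaum [5] showed how to stabilize finitely many plants with one periodic linear controller, by running a deadbeat controller for each plant in turn. Applied to the $T$ time shifts of an LTP plant with $n$ states, this construction has a period of order $nT^2$. This suggests that ignorance of the phase is expensive, and leads to our question: *what is the shortest period of a linear controller that needs no index test?* We are not aware of earlier work on this question.

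The closest ideas come from decentralized control. There, fixed modes are detected by rank conditions on partitions of the channels [6]–[8], and periodic feedback can remove them [9], [10]. We use both ideas, with groups of aliased frequencies as channels. Our channel gains, however, are values of a single polynomial, so they cannot be designed one after another as in that theory.

*Contributions:* We show that the controller period can be far shorter than the plant period. Section III proves that the frequencies of an LTP plant fail to mix at no more than $nT$ points. Section IV turns this count into controllers and gives a nearly matching lower bound. For stabilizable and detectable plants with $2\le n\le T$, the worst-case period is $\sqrt{nT}$ up to a factor $O(\sqrt{\log\log T})$. For prime $T$ and $1\ll n\ll T$, it is asymptotic to $\pi\sqrt{nT/3}$, whether or not the phase is known. We also obtain deadbeat control, with a longer period, when no nonzero multiplier is unreachable or unobservable. Section V gives examples.

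*Notation:* The delay is $(\sigma s)_t=s_{t-1}$. We write $\mathbb C^*=\mathbb C\setminus\{0\}$, and $\mathbb U_q$ for the group of $q$-th roots of unity. Euler's function is $\varphi$. Dedekind's function is $\psi(T)=T\prod(1+1/\mathsf p)$, where the product is over the primes $\mathsf p$ dividing $T$.

The Appendix contains the proofs.

## II. Linear Time-Periodic Systems and Unsynchronized Controllers

Consider the plant
$$x_{t+1}=A_tx_t+B_tu_t,\qquad y_t=C_tx_t+D_tu_t, \tag{1}$$
with real $T$-periodic matrices, $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. Let $w_t=[u_t;y_t]$. As in [1], $\Phi^t_s$ is the state-transition matrix and $G^t_s$ is the impulse response from time $s$ to time $t$.

Stacking the signals over each period gives the time-invariant *lifted system*, with state matrix $\mathfrak A=\Phi^T_0$. The eigenvalues of $\mathfrak A$ are the *multipliers*. A multiplier is *hidden* if it is unreachable or unobservable in the lifted system. Put
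$$\gamma_0:=\max\{|\mu|^{1/T}:\mu\text{ is a hidden multiplier}\},$$
with $\gamma_0=0$ if there is none. The plant is stabilizable and detectable exactly when $\gamma_0<1$.

**Definition 1 (Periodic Controller).** A controller of *period* $q$ and *memory* $L$ is a law
$$u_t=\sum_{i=1}^{L}K_{t+\theta,\,i}\,w_{t-i},\qquad K_{t+q,i}=K_{t,i}\in\mathbb R^{m\times(m+p)}. \tag{2}$$
The integer $\theta$ is its *offset*. The closed-loop state is $(x_t,w_{t-1},\dots,w_{t-L})$, and its initial value is arbitrary. The controller *achieves rate* $\gamma$ if every solution is $O(\gamma^t)$. It is *stabilizing* if it achieves a rate below one, and *deadbeat* if every solution vanishes after finitely many steps.

Without constraints, and with zero reference and unit control horizon, the periodic subspace predictive controller of [1] has the form (2) with $q=T$. The index test serves to set $\theta$.

**Definition 2 (Worst-Case Period).** Let $q^\star(n,T)$ be the least $Q$ with the following property. For every stabilizable and detectable plant (1), with any $m$ and $p$, some controller of period at most $Q$ is stabilizing at every offset.

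**Lemma 3.** *If $\gcd(q,T)=1$, the closed loops for different offsets are time shifts of one another.*

It therefore suffices to stabilize one closed loop with a period coprime to $T$. The difficulty is that each gain of such a controller is eventually applied at every phase of the plant.

## III. Frequency Mixing in Linear Time-Periodic Systems

In Lemmas 5–13 we assume that $T$ is the least period of the impulse response. The three propositions do not need this assumption.

### A. Blocking Values

For $\lambda\in\mathbb C^*$, let $\mathcal V(\lambda)$ be the space of complex solutions $(x,w)$ of (1) on $\mathbb Z$ with $\sigma^T(x,w)=\lambda(x,w)$. For each of them,
$$w_t=\sum_{\zeta^T=\lambda}\hat w(\zeta)\,\zeta^{-t}.$$
Given a set $S$ of $T$-th roots of $\lambda$, let $d_\lambda(S)$ be the dimension of the subspace on which $\hat w$ vanishes outside $S$. The solutions with zero input have dimension $\nu(\lambda):=\dim\ker(I-\lambda\mathfrak A)$. Hence
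$$d_\lambda(S)\le m|S|+\nu(\lambda),\qquad \sum_\lambda\nu(\lambda)\le n. \tag{3}$$

**Definition 4 (Blocking Value).** A point $\lambda\in\mathbb C^*$ is *blocking* if $\nu(\lambda)=0$ and $d_\lambda(S)=m|S|$ for some $S$ with $0<|S|<T$.

At a blocking value, every input with frequencies in $S$ produces an output with frequencies in $S$. There are $2^T-2$ choices of $S$, but few blocking values.

**Lemma 5.** *The plant has at most $nT$ blocking values.*

### B. The Margin of a Controller Period

**Definition 6 (Margin).** Let $\ell\ge1$. A positive integer $q$ has *margin* $\ell$ if it is coprime to $T$ and every coset $\lambda\mathbb U_q\subset\mathbb C^*$ contains at least $2n+\ell$ points that are not blocking.

**Lemma 7.** *Let $\mathcal Q$ be a finite set of positive integers coprime to $T$. If*
$$\sum_{q\in\mathcal Q}\big(\varphi(q)-2n-\ell+1\big)>nT, \tag{4}$$
*then some $q\in\mathcal Q$ has margin $\ell$.*

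The square root originates here. Spoiling all periods up to $Q$ takes roughly $Q^2$ blocking values.

Fix $q$ coprime to $T$, and put $N=qT$ and $M=mq$. Let
$$\mathcal D:=\{\Lambda\in\mathbb C:0<|\Lambda|<\gamma_0^{-N}\},$$
which is $\mathbb C^*$ when $\gamma_0=0$. Let $V(\Lambda)$ be the space of complex solutions of (1) with $\sigma^N(x,w)=\Lambda(x,w)$.

We call the $T$ roots of $\xi^T=\Lambda$ the *channels*. The signal $w$ splits uniquely into components $w^\xi$ with $\sigma^qw^\xi=\xi w^\xi$. Let $\pi_\xi:V(\Lambda)\to\mathbb C^{(m+p)q}$ return the samples of $w^\xi$ at times $0,\dots,q-1$. For a set $S$ of channels, put
$$\Delta(S):=\dim\bigcap_{\xi\notin S}\ker\pi_\xi .$$

**Lemma 8.** *If $q$ has margin $\ell$ and $\Lambda\in\mathcal D$, then $\dim V(\Lambda)=MT$, $\Delta(\emptyset)=0$, and*
$$\Delta(S)\le M|S|-\ell\qquad\text{whenever }0<|S|<T.$$

## IV. Control of Linear Time-Periodic Systems Without an Index Test

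### A. The Characteristic Function

By Lemma 3 we take $\theta=0$. Every controller of period $q$ can be written as
$$u_t=\sum_{i=1}^N\big(r_{t,i}(\sigma^N)w\big)_{t-i},$$
where the $r_{t,i}$ are real polynomial matrices, $q$-periodic in $t$. Collect their entries in a polynomial vector $r(\Lambda)$ of length $h=qNm(m+p)$. Conversely, every real polynomial vector of this length defines a controller.

Now let $r\in\mathbb C^h$ be constant. For $0\le t<N$, consider the equations
$$\begin{aligned}x_t-A_{t-1}x_{t-1}-B_{t-1}u_{t-1}&=0,\\ u_t-\textstyle\sum_{i=1}^Nr_{t,i}w_{t-i}&=0,\\ y_t-C_tx_t-D_tu_t&=0,\end{aligned} \tag{5}$$
where negative times are eliminated by the rule $s_{t-N}=\Lambda s_t$. Let $f(\Lambda,r)$ be the determinant of this square system in $(x_t,u_t,y_t)_{0\le t<N}$.

For $\Lambda\neq0$, the operator on the middle line of (5) commutes with $\sigma^q$. It therefore acts on the samples of channel $\xi$ by a matrix $R_\xi\in\mathbb C^{M\times(m+p)q}$.

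**Lemma 9.** *The function $f$ is a real polynomial with $f(0,\cdot)=1$. Moreover:*

1. *The nonzero multipliers of the closed loop over $N$ steps are the reciprocals of the zeros of $F(\Lambda):=f(\Lambda,r(\Lambda))$.*
2. *For $\Lambda\ne0$, the map $r\mapsto(R_\xi)_\xi$ is an affine bijection. For real $\Lambda$, the vector $r$ is real exactly when $R_{\bar\xi}=\overline{R_\xi}$ for all $\xi$.*
3. *For $\Lambda\in\mathcal D$, the function $f(\Lambda,\cdot)$ is a nonzero constant times the determinant of $(R_\xi\pi_\xi)_\xi:V(\Lambda)\to\mathbb C^{MT}$.*

Let $J$ be a nonempty set of channels, and remove the first row of $R_\xi$ for each $\xi\in J$. The remaining rows define $MT-|J|$ functionals on $V(\Lambda)$, with common kernel $V_0$. We call $r$ *$J$-regular at $\Lambda$* if these functionals are independent and $\pi_\xi$ is injective on $V_0$ for every $\xi\in J$.

**Lemma 10.** *Let $q$ have margin $\ell$.*

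1. *If $\Lambda\in\mathcal D$ and $|J|\le\ell$, the values of the remaining rows for which $J$-regularity fails form an algebraic set of codimension at least two.*
2. *Let $r$ be a real polynomial vector. For almost all $r_0,r_1\in\mathbb R^h$, the vector $r(\Lambda)+r_0+\Lambda r_1$ is $J$-regular at every $\Lambda\in\mathcal D$, for all $J$ with $|J|\le\ell$.*

### B. Moving the Multipliers

We first remove the zeros of $F$ from a real interval, and then from a disc.

**Lemma 11.** *Let $q$ have margin $2$, and let $0<\rho<\gamma_0^{-N}$. Some real polynomial vector $r$ gives $F>0$ on $[-\rho,\rho]$.*

**Lemma 12.** *Let $q$ have margin $2$, and let $0<\rho'<\gamma_0^{-N}$. Some real polynomial vector $r$ gives an $F$ with no zeros in $|\Lambda|\le\rho'$.*

The proof of Lemma 12 adapts the gluing method of Oka theory [11], [12], but uses only one-variable complex analysis. With a larger margin, an algebraic construction removes all zeros.

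**Lemma 13.** *If $\gamma_0=0$ and $q$ has margin $T$, some real polynomial vector $r$ gives $F\equiv1$.*

### C. The Shortest Controller Period

**Proposition 14 (Sufficient Periods).** *Consider any plant (1), and a finite set $\mathcal Q$ of positive integers coprime to $T$.*

1. *Suppose that $\sum_{q\in\mathcal Q}(\varphi(q)-2n-1)>nT$. Then there is a $q\in\mathcal Q$ such that, for each $\gamma>\gamma_0$, some controller of period $q$ achieves rate $\gamma$ at every offset.*
2. *Suppose that $\gamma_0=0$ and $\sum_{q\in\mathcal Q}(\varphi(q)-2n-T+1)>nT$. Then some controller with period in $\mathcal Q$ is deadbeat at every offset.*

**Corollary 14.1.** *Let $T\to\infty$ with $n=o(T/\log T)$. Every plant with $\gamma_0=0$ has a controller of period at most $(1+o(1))T$ that is deadbeat at every offset.*

The lower bound allows the controller to know the phase and to have direct feedthrough.

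**Proposition 15 (Insufficient Periods).** *Let $n\ge2$, $1\le Q<T$ and $\sum_{k\le Q}\varphi(k)\le(n-1)T$. There is a single-input single-output plant (1), with $D_t=0$ and $\gamma_0=0$, that no finite-dimensional linear controller of period at most $Q$ stabilizes at any offset.*

**Proposition 16 (Square-Root Law).** *There is an absolute constant $c$ such that, for $2\le n\le T$,*
$$\sqrt{(n-1)T}<q^\star(n,T)\le c\sqrt{n\,\psi(T)}.$$
*If $T\to\infty$ with $2\le n=o(T)$, then*
$$(1-o(1))\,\pi\sqrt{\frac{(n-1)T}{3}}\;\le\;q^\star(n,T)\;\le\;(1+o(1))\,\pi\sqrt{\frac{n\,\psi(T)}{3}}.$$
*In particular, if $T$ is prime, $n\to\infty$ and $n=o(T)$, then $q^\star(n,T)\sim\pi\sqrt{nT/3}$.*

For general $T$ we have $\psi(T)\le T^2/\varphi(T)=O(T\log\log T)$ [16, Ch. XVIII]. By Proposition 15, the same bounds hold if Definition 2 asks for stability at only one offset of the designer's choice.

**Remark 17 (Scope).** The controllers depend on a model of the plant, and a model of any time shift will do. Plant and controller share the sampling instants, and only their relative phase is unknown. We make no claim about noise, constraints or the size of transients.

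## V. Examples

Let $T\ge3$ be odd and let $a>1$. Put $g_t=1$ if $T\mid t$, and $g_t=0$ otherwise. The plant
$$y_{t+1}=ay_t+g_t\,(u_t-au_{t-1})$$
is the case $Q=1$ of the construction for Proposition 15. No time-invariant linear controller stabilizes it. Now apply the controller
$$u_t=\tfrac12(-1)^{t+\theta}a^2y_{t-1}$$
of period two, starting at time zero. At each positive multiple $t$ of $T$ we have $y_t=ay_{t-1}=a^2y_{t-2}$, and therefore
$$y_{t+1}=a\big(1+(-1)^{t+\theta}\big)y_t.$$
The factor vanishes at $t=T$ or at $t=2T$. Thus $y_t=0$ for all $t>2T$, at either offset.

For a larger instance, take $n=2$ and the prime $T=1009$. Since $\sum_{k\le57}\varphi(k)=1000$ and $\sum_{k\le90}(\varphi(k)-5)=2030$, Propositions 14 and 15 give
$$58\le q^\star(2,1009)\le90 .$$

## VI. Conclusion and Future Work

Every stabilizable and detectable LTP plant can be stabilized by a linear controller that needs no index test. For $2\le n\le T$, the worst-case period of this controller is $\sqrt{nT}$ up to a factor $O(\sqrt{\log\log T})$, and knowing the phase does not change this estimate.

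Three questions remain open. The first is whether $\psi(T)$ can be replaced by $T$, perhaps by using periods that share a factor with $T$. The second is whether deadbeat control is possible at the square-root scale. The third is how much memory a short period requires, and how sensitive the resulting loop is to noise.

## Appendix: Proofs

*Proof of Lemma 3:* Choose $\tau\equiv0\pmod T$ with $\tau\equiv\theta\pmod q$. A time shift by $\tau$ preserves the plant and changes offset $0$ into offset $\theta$. $\square$

*Proof of Lemma 5:* Put $\chi(\lambda)=\det(I-\lambda\Phi^t_{t-T})$, which does not depend on $t$. If $\chi(\zeta^T)\ne0$, the solution in $\mathcal V(\zeta^T)$ with input $\zeta^{-t}v$ has output $\zeta^{-t}G(t,\zeta)v$, where
$$G(t,\zeta)=D_t+C_t\big(I-\zeta^T\Phi^t_{t-T}\big)^{-1}\sum_{i=1}^T\Phi^t_{t-i+1}B_{t-i}\,\zeta^i .$$
The Taylor series of this function is $\sum_{i\ge0}G^t_{t-i}\zeta^i$. With $\omega=e^{2\pi\mathrm i/T}$, expand
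$$G(t,\zeta)=\sum_{k\in\mathbb Z_T}G_k(\zeta)\,\omega^{-kt}.$$
Then $G_k(\zeta)$ carries the input frequency $\zeta$ to the output frequency $\zeta\omega^k$. By the adjugate formula, $\chi(\zeta^T)G_k(\zeta)$ is a polynomial matrix of degree at most $nT$.

If $T=1$ there is nothing to prove. Otherwise let $H=\{k\neq0:G_k\not\equiv0\}$. This set generates $\mathbb Z_T$, because $T$ is the least period of the impulse response. For $S\subset\mathbb Z_T$, put
$$c(S)=\#\{(j,k):j\in S,\ k\in H,\ j+k\notin S\}.$$
We claim that $c(S)\ge|H|$ for nonempty proper $S$. This is a case of the connectivity theorem for vertex-transitive graphs, which goes back to Mader [13]. We recall the argument.

Take a smallest nonempty proper $S$ that minimizes $c$. Since $c(S)=c(S^{\mathrm c})$, we have $|S|\le T/2$. If a translate $S'$ meets $S$, then $S\cup S'$ is proper, and
$$c(S\cap S')+c(S\cup S')\le c(S)+c(S')$$
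forces $S'=S$. After a translation, $S$ is therefore a subgroup. As $H\not\subset S$,
$$c(S)=|S|\,|H\setminus S|\ge|S|-1+|H\setminus S|\ge|H|.$$

Each blocking value $\lambda$ thus gives at least $|H|$ pairs $(\zeta,k)$ with $\zeta^T=\lambda$, $k\in H$ and $G_k(\zeta)=0$. There are at most $|H|nT$ such pairs in total. $\square$

*Proof of Lemma 7:* Suppose that no $q\in\mathcal Q$ has margin $\ell$. For each $q$, choose a coset of $\mathbb U_q$ with at most $2n+\ell-1$ points that are not blocking. By Lemma 5, the union $Z$ of these cosets satisfies
$$|Z|\le nT+(2n+\ell-1)|\mathcal Q|.$$
To contradict (4), it suffices to show that $|Z|\ge|\bigcup_q\mathbb U_q|$, since the latter union contains $\varphi(q)$ primitive roots of each order $q\in\mathcal Q$. This inequality is a form of Rogers' theorem on sieving [14, Ch. V], and is proved as follows.

Choose a representative of each class of $\mathbb C^*$ modulo roots of unity, and divide every point by its representative. This maps cosets of $\mathbb U_q$ to cosets of $\mathbb U_q$ and does not increase $|Z|$. We may therefore work in a finite cyclic group.

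Write this group as $P\times P'$, where $P$ is a Sylow subgroup. Each coset is a product of cosets in the two factors. Replace its first factor by the corresponding subgroup. The subgroups of $P$ form a chain, so no slice of the union parallel to $P$ grows. Doing this for every prime turns each coset into $\mathbb U_q$. $\square$

*Proof of Lemma 8:* Diagonalizing $\sigma^T$ gives $V(\Lambda)=\bigoplus_{\lambda^q=\Lambda}\mathcal V(\lambda)$. None of the numbers $1/\lambda$ is a hidden multiplier. The Hautus tests for the lifted system therefore give $\dim\mathcal V(\lambda)=mT$ and $d_\lambda(\emptyset)=0$. This proves the first two claims, without using the margin.

Since $\gcd(q,T)=1$, the map $\zeta\mapsto\zeta^q$ is a bijection from the $T$-th roots of each $\lambda$ to the channels. Hence $\Delta(S)=\sum_\lambda d_\lambda(S_\lambda)$ for sets $S_\lambda$ of size $|S|$. At least $n+\ell$ of the $q$ values $\lambda$ are not blocking and have $\nu(\lambda)=0$. Each of them contributes at most $m|S|-1$. Applying (3) to the others gives $\Delta(S)\le M|S|-(n+\ell)+n$. $\square$

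*Proof of Lemma 9:* At $\Lambda=0$, the system (5) is lower triangular with unit diagonal.

(1) For $\Lambda\ne0$, we have $F(\Lambda)=0$ exactly when the closed loop has a nonzero solution on $\mathbb Z$ with $\sigma^N(x,w)=\Lambda(x,w)$. This happens exactly when $1/\Lambda$ is a multiplier.

(2) For a signal with $\sigma^Nw=\Lambda w$, the samples $w_{t-1},\dots,w_{t-N}$ are arbitrary. The controller operator therefore determines $r$, so the affine map is injective. Its target has dimension $TM(m+p)q=h$. Conjugating signals gives the statement about real $r$.

(3) Since $\dim V(\Lambda)=mN$, the plant equations in (5) are independent. Eliminating them leaves the controller equations on $V(\Lambda)$. Passing from time samples to channel samples is an invertible change of coordinates. $\square$

*Proof of Lemma 10:* (1) Failure is a union of rank conditions, so it defines an algebraic set. We bound the codimension of each type of failure.

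Suppose that a nonzero $z\in V_0$ is annihilated by $\pi_\xi$ for some $\xi\in J$. Its support $S=\{\xi':\pi_{\xi'}z\ne0\}$ is proper, and is nonempty by Lemma 8. Up to scaling, the vectors of $V(\Lambda)$ with this support have dimension at most $M|S|-\ell-1$. At most $|J|-1$ rows were removed from channels in $S$. Each such vector therefore imposes at least $M|S|-|J|+1$ independent linear conditions on the remaining rows. The codimension is at least $\ell-|J|+2\ge2$.

Suppose next that the remaining functionals satisfy a linear relation. Let $S$ be the set of channels in which it has a nonzero coefficient. A fixed relation imposes
$$\operatorname{rank}(\pi_\xi)_{\xi\in S}=MT-\Delta(S^{\mathrm c})$$
independent linear conditions on the rows. If $S$ is proper, this number is at least $M|S|+\ell$, while the relations have projective dimension at most $M|S|-1$. If $S$ contains all channels, the two numbers are $MT$ and $MT-|J|-1$. In both cases the codimension is at least two.

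(2) For nonreal $\Lambda$, the map $(r_0,r_1)\mapsto r_0+\Lambda r_1$ is an isomorphism from $\mathbb R^{2h}$ to $\mathbb C^h$. The pairs that fail at $\Lambda$ thus have real codimension at least four. For real $\Lambda$, the map is onto $\mathbb R^h$, and the pairs that fail have codimension at least two. The failure condition is semialgebraic in $(\Lambda,r_0,r_1)$, and $\Lambda$ has two real parameters in the first case and one in the second. The pairs that fail at some $\Lambda$ therefore have positive codimension. $\square$

*Proof of Lemma 11:* We first show that $U_\Lambda=\{r\in\mathbb R^h:f(\Lambda,r)>0\}$ is nonempty and connected for every $\Lambda\in[-\rho,\rho]$. This is clear at $\Lambda=0$. Otherwise choose a channel $\xi$, put $J=\{\xi,\bar\xi\}$, and let $v$ be the first row of $R_\xi$.

The remaining rows range over a real form of their complex parameter space. By Lemma 10, their irregular values lie in a real algebraic set of codimension at least two. The regular values therefore form a dense connected open set. Fix one of them. The space $V_0$ has dimension $|J|$ and has a real basis.

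If $\xi$ is real and $z_1$ spans $V_0$, then $f$ is a nonzero multiple of $v\pi_\xi z_1$, where $\pi_\xi z_1\ne0$. The condition $f>0$ defines a half-space of rows $v$.

If $\xi$ is not real and $z_1,z_2$ is a real basis of $V_0$, then $f$ is a nonzero real multiple of
$$\operatorname{Im}\big(\overline{v\pi_\xi z_1}\;v\pi_\xi z_2\big).$$
The map $v\mapsto(v\pi_\xi z_1,v\pi_\xi z_2)$ is onto $\mathbb C^2\cong\mathbb R^{2\times2}$, because $\pi_\xi$ is injective on $V_0$. The set where $f>0$ is then the preimage of one component of $GL_2(\mathbb R)$ under a linear surjection.

In both cases, the part of $U_\Lambda$ over the regular values projects openly onto a connected set, with nonempty connected fibers. It is thus connected. It is also dense in $U_\Lambda$, which proves the claim.

By compactness, we can divide $[-\rho,\rho]$ into finitely many closed intervals, on each of which a constant $r$ gives $f>0$. At a common endpoint $\Lambda$, join the two constants by a path in $U_\Lambda$. This path also lies in $U_{\Lambda'}$ for all nearby $\Lambda'$, so it can be traversed over a short interval. We obtain a continuous $r$ with $F>0$, and the Weierstrass approximation theorem gives a polynomial one. $\square$

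*Proof of Lemma 12:* Choose $\rho$ with $\rho'<\rho<\gamma_0^{-N}$, and let $\Omega=\{|\Lambda|<\rho\}$. Take $r$ from Lemma 11 and perturb it slightly by Lemma 10(2), keeping $F>0$ on $[-\rho,\rho]$. Regularity with $|J|=1$ makes $f$ a nonzero linear function of the removed row. Hence $\nabla_rf(\Lambda,r(\Lambda))\ne0$ throughout $\mathcal D$. Call a function *symmetric* if it commutes with complex conjugation.

**Choice of slits.** Let $\Lambda_j$ be the zeros of $F$ in the upper half of $\Omega$, with multiplicities $k_j$. If there are none, we are done. On the upper half-plane the channels are holomorphic functions of $\Lambda$. By Lemma 9, the entries of the $R_\xi$ then define a holomorphic basis of directions in $\mathbb C^h$. For $\Lambda\in\mathcal D$, the function $f(\Lambda,\cdot)$ is affine along each of these directions.

For each $j$, choose such a direction $e(\Lambda)$ so that the directional derivative $\beta=\partial_ef$ is nonzero at $(\Lambda_j,r(\Lambda_j))$. Draw parallel rays $\Gamma_j$ from the points $\Lambda_j$, in a direction with positive imaginary part. For all but countably many directions, the rays are disjoint, and $\Gamma_j$ meets neither another zero of $F$ nor a zero of the corresponding $\beta(\Lambda,r(\Lambda))$.

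Choose disjoint bounded open neighborhoods of the segments $\Gamma_j\cap\overline\Omega$. Take them so small that their closures lie in the upper half of $\mathcal D$ and avoid the same zeros. Let $W$ be the union of these neighborhoods and their mirror images, and extend $e$ and $\beta$ symmetrically. Let $W'$ be a conjugation-invariant open neighborhood of the segments and their mirror images, with $\overline{W'}\subset W$. Put
$$\Omega_0=\Omega\setminus\overline{W'},\qquad\Omega_1=\Omega\cap W.$$
These sets cover $\Omega$, and $F$ has no zero in $\Omega_0$.

By Runge's theorem, a branch of $\log(\Lambda-\Lambda_j)$ on $\mathbb C\setminus\Gamma_j$ can be approximated uniformly on $\overline{\Omega_0}$ by polynomials $P_j$. On the $j$-th neighborhood, define
$$E=\big(\exp(P_j)/(\Lambda-\Lambda_j)\big)^{k_j},$$
and extend $E$ symmetrically. Then $EF$ is holomorphic and has no zeros on $\Omega_1$. Moreover, $\varepsilon:=\sup_{\Omega_0\cap\Omega_1}|E-1|$ can be made as small as we wish.

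**Splitting.** Fix a smooth function $\vartheta$ with compact support in $W$ that equals one near $\overline{W'}$. Let $c$ be bounded and holomorphic on $\Omega_0\cap\Omega_1$. Let $v$ be the Cauchy transform over $\Omega$ of $c\,\bar\partial\vartheta$, so that $\bar\partial v=c\,\bar\partial\vartheta$. Extending products by zero, put
$$\mathcal S_0c=\vartheta c-v\ \text{ on }\Omega_0,\qquad \mathcal S_1c=(\vartheta-1)c-v\ \text{ on }\Omega_1.$$
These functions are holomorphic, and $\mathcal S_0c-\mathcal S_1c=c$ on the overlap. Both operators are linear and bounded in the supremum norm. After averaging with their reflections, they also preserve symmetry.

**Gluing.** Taylor expansion gives
$$f(\Lambda,r+Fb)=F(\Lambda)\,g(\Lambda,b),$$
where $g$ is a real polynomial with $g(\Lambda,0)=1$. Fix $\delta>0$ so that, for $|b|\le2\delta$, the function $g$ is bounded away from zero on $\Omega$, and $\beta(\Lambda,r+Fb)$ is bounded away from zero on $\Omega_1$. On $\Omega_1$, put
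$$\Psi(\Lambda,b)=\frac{g(\Lambda,b)}{\beta(\Lambda,r+Fb)}\,e(\Lambda).$$
For $|b|\le\delta$, this function is bounded and uniformly Lipschitz in $b$. Neither $\Psi$ nor the splitting operators depend on $E$.

For small $\varepsilon$, the map
$$b\mapsto\mathcal S_1\big[(E-1)\Psi(\cdot,b)\big]$$
is therefore a contraction of the set of symmetric holomorphic functions on $\Omega_1$ that are bounded by $\delta$. Let $b$ be its fixed point, and put $a=\mathcal S_0[(E-1)\Psi(\cdot,b)]$. For small $\varepsilon$ we also have $|a|\le\delta$. Define
$$\tilde r=\begin{cases}r+Fa&\text{on }\Omega_0,\\ r+Fb+(EF-F)\Psi(\cdot,b)&\text{on }\Omega_1.\end{cases}$$
The two expressions agree on the overlap, so $\tilde r$ is symmetric and holomorphic on $\Omega$.

On $\Omega_0$ we have $f(\Lambda,\tilde r)=Fg(\Lambda,a)\ne0$. On $\Omega_1$, since $f$ is affine along $e$,
$$f(\Lambda,\tilde r)=Fg(\Lambda,b)+(EF-F)g(\Lambda,b)=EF\,g(\Lambda,b)\ne0.$$
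The Taylor polynomials of $\tilde r$ are real and converge uniformly on $|\Lambda|\le\rho'$. One of sufficiently high degree proves the lemma. $\square$

*Proof of Lemma 13:* Let $J$ contain all channels. The removed rows correspond to the $T$ equations in (5) for the first input component at times $0,q,\dots,(T-1)q$. Write $r=(r',r'')$, where $r''$ holds the coefficients of these equations. By Lemma 10(2), fix a real polynomial $r'$ that gives $J$-regularity at every $\Lambda\ne0$.

The other equations in (5) form a real polynomial matrix $\mathcal M(\Lambda)$. It has full row rank for $\Lambda\ne0$ by regularity, and at $\Lambda=0$ by triangularity. Hence $\mathcal M[Y\ X]=[I\ 0]$ for some real unimodular polynomial matrix $[Y\ X]$, where $X$ has $T$ columns. Applying the removed equations to $X$ gives a $T\times T$ matrix
$$U=U_0(\Lambda)+\mathcal T(\Lambda)r'',$$
where the linear map $\mathcal T(\Lambda)$ is polynomial in $\Lambda$. After rescaling one column of $X$, we have $f=\det U$. In particular, $\det U_0(0)=1$.

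For $\Lambda\ne0$, the first rows of the $R_\xi$ can be chosen freely, and each $\pi_\xi$ is injective on $V_0$. The $T$ removed functionals on $V_0$ are therefore arbitrary, so $\mathcal T(\Lambda)$ is onto $\mathbb C^{T\times T}$. By the Smith form, the image of $\mathcal T$ over $\mathbb R[\Lambda]$ contains $\Lambda^k\mathbb R[\Lambda]^{T\times T}$ for some $k\ge1$.

Choose a real polynomial $P$ with $P(0)=1$ and $P\equiv(\det U_0)^{-1/T}\pmod{\Lambda^k}$. The matrix $PU_0$ is attained by a polynomial $r''$: take the removed equations to say that $P(\sigma^N)$ annihilates the first input component at multiples of $q$.

Now $\det(PU_0)\equiv1\pmod{\Lambda^k}$. Over the local ring $\mathbb R[\Lambda]/(\Lambda^k)$, a matrix of determinant one is a product of elementary matrices. Lifting these factors gives a real polynomial matrix $U_1$ with $\det U_1=1$ and $U_1\equiv PU_0\pmod{\Lambda^k}$. The difference $U_1-PU_0$ lies in the image of $\mathcal T$, so $U_1$ is attained as well. $\square$

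*Proof of Proposition 14:* Suppose first that $T$ is the least period of the impulse response. For (1), apply Lemma 7 with $\ell=2$, and then Lemma 12 with $\rho'=\gamma^{-N}$. By Lemma 9, all closed-loop multipliers have modulus below $\gamma^N$. For (2), apply Lemma 7 with $\ell=T$, and then Lemma 13. All closed-loop multipliers are then zero. In both cases, Lemma 3 covers the other offsets.

In general, the impulse response has a least period $T_0$ dividing $T$. It has a minimal $T_0$-periodic realization with at most $n$ states at each time, and minimal realizations are unique up to similarity [15]. Pad this realization with zero dynamics to obtain $n$ states. The result has no nonzero hidden multiplier, and the hypotheses on $\mathcal Q$ remain true with $T_0$ in place of $T$. The first case supplies a controller for it.

Apply that controller to (1). The Kalman decomposition makes the closed loop block triangular. One block is the closed loop of the minimal realization, and the others are the hidden parts of (1). Over $N$ steps, the hidden parts have multipliers of modulus at most $\gamma_0^N$. Both conclusions therefore carry over. $\square$

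*Proof of Corollary 14.1:* Fix $\epsilon>0$, and let $\mathcal Q$ be the set of primes in $[(1+\epsilon)T,(1+2\epsilon)T]$. By the prime number theorem, $|\mathcal Q|\sim\epsilon T/\log T$. Each of these primes contributes at least $\epsilon T-2n$ to the sum in Proposition 14(2). The sum therefore exceeds $nT$ for large $T$. $\square$

*Proof of Proposition 15:* Fix $a>1$, and put
$$b(\sigma)=\sum_ib_i\sigma^i=\prod_\eta(1-a\eta\sigma),$$
where $\eta$ runs over the roots of unity of order at most $Q$. This polynomial is real and has degree at most $(n-1)T$. It is divisible by $1-a^q\sigma^q$ for every $q\le Q$. With $g_t$ as in Section V, consider
$$y_{t+1}=ay_t+g_t\,(b(\sigma)u)_t. \tag{6}$$

**Realization.** Let $\tau_j(t)$ be the $j$-th smallest multiple of $T$ that is at least $t$. Take as states $y_t$ and the partial sums
$$z^j_t=\sum_{s<t}b_{\tau_j(t)-s}\,u_s,\qquad 1\le j\le n-1.$$
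The corresponding sum for $j=n$ is zero, by the bound on the degree. If $T\nmid t$, each $z^j$ gains a multiple of $u_t$. If $T\mid t$, the sums also shift down by one place, and $y_{t+1}=ay_t+z^1_t+b_0u_t$. This is a realization (1) with $n$ states and $D_t=0$.

Its only nonzero multiplier is $a^T$, which is simple and observable. If it were unreachable, every impulse response would vanish eventually. For large $t$, the response to an impulse at time $s$ is
$$a^{t-1-s}\sum_{i\equiv-s\ (\mathrm{mod}\ T)}b_ia^{-i}.$$
If all these sums were zero, $b$ would vanish on all of $a^{-1}\mathbb U_T$. This is false because $Q<T$. Hence $\gamma_0=0$.

**Instability.** Consider a linear controller of period $q\le Q$ with state $c_t\in\mathbb R^k$, and feed it the signal $y_t=\alpha a^t$. The condition $c_q=a^qc_0$ consists of $k$ homogeneous linear equations in the $k+1$ unknowns $(c_0,\alpha)$. Take a nonzero solution, and extend the resulting signals to $\mathbb Z$ by $c_{t+q}=a^qc_t$ and $u_{t+q}=a^qu_t$.

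Then $b(\sigma)u=0$, so $y_t=\alpha a^t$ satisfies (6). We have found a nonzero closed-loop solution that is multiplied by $a^{qT}>1$ every $qT$ steps. $\square$

*Proof of Proposition 16:* Since $\sum_{k\le Q}\varphi(k)\le Q^2$, Proposition 15 applies with $Q=\lfloor\sqrt{(n-1)T}\rfloor<T$. This gives the first lower bound. The second follows in the same way from $\sum_{k\le Q}\varphi(k)\sim3Q^2/\pi^2$ [16, Thm. 330].

For the upper bounds, let $\mathcal Q$ consist of all $q\le Q$ coprime to $T$, and let $\tau(T)$ count the divisors of $T$. Inclusion–exclusion gives
$$|\mathcal Q|=\frac{\varphi(T)}{T}Q+O(\tau(T)),\qquad \sum_{\substack{k\le X\\ \gcd(k,T)=1}}k=\frac{\varphi(T)}{2T}X^2+O(\tau(T)X).$$
Inserting the second formula into $\varphi(q)=\sum_{d\mid q}\mu(d)\,q/d$, where $\mu$ is the Möbius function, yields
$$\sum_{q\in\mathcal Q}\varphi(q)=\frac{3}{\pi^2}\,\frac{T}{\psi(T)}\,Q^2+O(\tau(T)\,Q\log Q).$$
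We have $\varphi(T)/T\le T/\psi(T)$, and both $\tau(T)$ and $\psi(T)/T$ are $T^{o(1)}$. So for $Q\ge\max(n,\sqrt T)$ and $T\to\infty$,
$$\sum_{q\in\mathcal Q}\big(\varphi(q)-2n-1\big)\ \ge\ \frac{T}{\psi(T)}\Big[\Big(\frac3{\pi^2}-o(1)\Big)Q^2-(2n+1)Q\Big].$$
Proposition 14(1), with $\gamma_0<\gamma<1$, applies as soon as the bracket exceeds $n\psi(T)$.

If $n\le T$ and $T$ is large, this holds when $Q$ is a sufficiently large constant times $\sqrt{n\psi(T)}$. For the finitely many remaining pairs $(n,T)$, Proposition 14 shows that $q^\star$ is finite, so they can be absorbed into the constant. If $n=o(T)$, then for every fixed $\epsilon>0$ the condition eventually holds with $Q=(1+\epsilon)\pi\sqrt{n\psi(T)/3}$. Finally, $\psi(T)=T+1$ for prime $T$. $\square$

## References

[1] R. Li, J. W. Simpson-Porco, and S. L. Smith, "Data-driven model predictive control for linear time-periodic systems," arXiv:2203.16423, 2022.

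[2] S. Bittanti and P. Colaneri, *Periodic Systems: Filtering and Control*. Springer, 2009.

[3] P. Colaneri, "Output stabilization via pole placement of discrete-time linear periodic systems," *IEEE Trans. Autom. Control*, vol. 36, pp. 739–742, 1991.

[4] L. Jetto and S. Longhi, "The invariant polynomial assignment problem for linear periodic discrete-time systems," *Kybernetika*, vol. 32, pp. 615–624, 1996.

[5] P. P. Khargonekar, K. Poolla, and A. Tannenbaum, "Robust control of linear time-invariant plants using periodic compensation," *IEEE Trans. Autom. Control*, vol. 30, pp. 1088–1096, 1985.

[6] S.-H. Wang and E. J. Davison, "On the stabilization of decentralized control systems," *IEEE Trans. Autom. Control*, vol. 18, pp. 473–478, 1973.

[7] J. P. Corfmat and A. S. Morse, "Decentralized control of linear multivariable systems," *Automatica*, vol. 12, pp. 479–495, 1976.

[8] B. D. O. Anderson and D. J. Clements, "Algebraic characterization of fixed modes in decentralized control," *Automatica*, vol. 17, pp. 703–712, 1981.

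[9] B. D. O. Anderson and J. B. Moore, "Time-varying feedback laws for decentralized control," *IEEE Trans. Autom. Control*, vol. 26, pp. 1133–1139, 1981.

[10] P. P. Khargonekar and A. B. Özgüler, "Decentralized control and periodic feedback," *IEEE Trans. Autom. Control*, vol. 39, pp. 877–882, 1994.

[11] M. Gromov, "Oka's principle for holomorphic sections of elliptic bundles," *J. Amer. Math. Soc.*, vol. 2, pp. 851–897, 1989.

[12] F. Forstnerič, *Stein Manifolds and Holomorphic Mappings*, 2nd ed. Springer, 2017.

[13] W. Mader, "Minimale $n$-fach kantenzusammenhängende Graphen," *Math. Ann.*, vol. 191, pp. 21–28, 1971.

[14] H. Halberstam and K. F. Roth, *Sequences*. Clarendon Press, 1966.

[15] I. Gohberg, M. A. Kaashoek, and L. Lerer, "Minimality and realization of discrete time-varying systems," in *Time-Variant Systems and Interpolation*, Birkhäuser, 1992, pp. 261–296.

[16] G. H. Hardy and E. M. Wright, *An Introduction to the Theory of Numbers*, 6th ed. Oxford Univ. Press, 2008.
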